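\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\LARGE\bf Dynamic Pricing with Finitely Many Demand Models:
Bounded Regret without Tail Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller posts prices to successive customers, whose demand follows
an unknown one of $N$ given models. Tehrani, Zhai and Zhao showed
that pricing by a likelihood ratio test has bounded regret. We give a
simpler proof, which uses no concentration inequality and no estimate
of the error probability at a fixed time. We run the policy in a
fictitious market that any customer may close for good. The
probability of a history that leads to a wrong price is at most a
constant times the probability that the fictitious market closes
after that history, and a market closes at most once. This proves all
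three theorems of Tehrani et al. For the two policies without an
exploration price, it needs only that each wrong model differ from
the true one at the price that the wrong model recommends.
\end{abstract}

\section{Introduction}

A seller who does not know the demand for a product has to learn it
from the customers who accept or refuse the posted prices. The
revenue given up in the process, relative to a seller who knows the
demand, is the regret. When only finitely many demand models are
possible, a natural rule is to post the price that is optimal for the
model that best explains the sales so far. This paper concerns the
reason why the regret of that rule stays bounded as the number $T$ of
customers grows.

\subsection{Dynamic Pricing as a Bandit with Dependent Arms}

Rothschild~\cite{Rothschild} treated prices as the arms of a bandit
and found that an optimal Bayesian seller may settle on a wrong
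price. McLennan~\cite{McLennan} found the same with two demand models
and a continuum of prices. Harrison, Keskin and Zeevi~\cite{HKZ}
obtained bounded regret for two models by keeping the myopic Bayesian
policy away from the price at which the demand curves cross.

Tehrani, Zhai and Zhao~\cite{TZZ} dispensed with the prior. Their
arms are the optimal prices of the candidate models, so that a
response at one arm is evidence about all of them. They gave bounded
regret theorems for three policies: the likelihood ratio test (LRT)
for two models, a variant with an exploration price (XLRT), and an
extension to $N$ models (ELRT). With independent arms, by comparison,
regret grows logarithmically~\cite{LaiRobbins}.

\subsection{Main Results}

We derive all three theorems from the fact that the probabilities of
disjoint events sum to at most one. For LRT and ELRT the proof is a
single chain of two inequalities. It shows that a wrong model is
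selected at most $1/H$ times in expectation, where $H$ is its squared
Hellinger distance from the true model at its own optimal price. For
XLRT the same chain applies after one differentiation, and it covers
the whole range of thresholds permitted in~\cite{TZZ}. Ties may be
broken arbitrarily, and purchase probabilities may equal $0$ or $1$.

The usual proofs first show that the error probability decays
exponentially in time. This requires a rate of learning that is valid
at every price the policy may post. We omit that intermediate
statement altogether. As a result, for LRT and ELRT under a given
true model, each wrong model has to be distinguishable from it at one
price only, whereas~\cite{TZZ} assumes that all pairs of models are
distinguishable at all $N$ prices.

\subsection{Related Work}

The closest earlier argument is that of
Chernoff~\cite[Lemma~1]{Chernoff59}, who proved an exponential bound
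on the time at which the maximum likelihood estimate settles when
experiments are chosen adaptively. Kang~\cite{Kang} recently used an
argument of this type for greedy learning from preferences over a
finite class. It gives the shortest earlier route to the theorems
of~\cite{TZZ} that we know, and we review it in
Sec.~\ref{sec:tail}.

Our ingredients are classical. Geometric means of two likelihoods go
back to Bhattacharyya~\cite{Bhattacharyya} and
Chernoff~\cite{Chernoff52}, and inequality~\eqref{eq:once} below is a
weighted form of Kraft's inequality~\cite{Kraft}. Related summation
arguments were used by Walker~\cite{Walker}, who sums the increments
of the square root of a likelihood ratio to prove Bayesian
consistency, and by Poland and Hutter~\cite{PolandHutter}, who bound
the total prediction error of penalized maximum likelihood. Our
contribution is the observation that \eqref{eq:once} counts the wrong
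prices directly.

Lattimore and Munos~\cite{LattimoreMunos} studied bounded regret in
general structured bandits. The weaker hypothesis in our
Theorem~\ref{thm:elrt} is the self-identifiability condition of
Slivkins, Xu and Zuo~\cite{SXZ}, under which they proved $O(\log T)$
regret for the greedy algorithm. Karajgikar, Borrero and
Vogiatzis~\cite{KBV} obtained bounded regret for greedy maximum
likelihood under a related condition in partial monitoring. None of
these results is invoked in our proofs.

\section{Problem Statement}

The candidate demand models are functions
$\rho_0,\dots,\rho_{N-1}$ from a price interval $[l,u]$ to $[0,1]$.
Under model $i$, a customer who is offered price $p$ buys ($y=1$) or
refuses ($y=0$), independently of the past, with probabilities
\[
f_i(1|p)=\rho_i(p),\qquad f_i(0|p)=1-\rho_i(p).
\]
Let $p_i^*$ maximize $p\rho_i(p)$, and let
$d_i(p)=p_i^*\rho_i(p_i^*)-p\rho_i(p)\ge 0$ be the expected loss from
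one offer at price $p$.

A \emph{history} is a finite string $w=y_1\cdots y_t$ of responses,
of length $|w|=t\ge0$. A policy assigns to each history the next
price $a(w)$. It suffices to treat deterministic policies: for a
seller who randomizes the first price or the breaking of ties, we fix
the seller's coin tosses and average the resulting bounds, which do
not depend on them. The likelihood of $w$ under model $i$ is
\[
P_i(w)=\prod_{j=1}^{t} f_i\big(y_j\,\big|\,a(y_1\cdots y_{j-1})\big),
\]
with $P_i=1$ on the empty history. It is the probability that the
responses begin with $w$. Hence, for any set $B$ of histories,
$\sum_{w\in B}P_i(w)$ is the expected number of times at which the
current history lies in $B$. In particular, the regret over $T$
customers is
\[
\Delta_i(T)=\sum_{|w|<T}P_i(w)\,d_i(a(w)).
\]
The regret is \emph{bounded} if $\sup_T\Delta_i(T)<\infty$. We state
our bounds in terms of the squared Hellinger distance
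\[
H_{ih}(p)=1-\sum_{y}\sqrt{f_i(y|p)f_h(y|p)}
=\frac12\sum_y\Big(\sqrt{f_i(y|p)}-\sqrt{f_h(y|p)}\Big)^2,
\]
which is nonnegative, and is positive exactly when
$\rho_i(p)\ne\rho_h(p)$.

\section{The Tail Bound Approach}\label{sec:tail}

This section reviews the earlier proofs for comparison. Let $i$ be
the true model and $h$ a wrong one.

The proof in~\cite{TZZ} conditions on the sequence of prices and
applies Hoeffding's inequality to the log-likelihood ratio. That step
needs a repair, because conditioning on the prices changes the law of
the responses. Under LRT, for instance, the first two prices
determine the first response. The Azuma--Hoeffding inequality for
martingales supplies the repair.

Chernoff's method~\cite{Chernoff59,Kang} is shorter. Let $W_t$ be
$\sqrt{P_h/P_i}$ evaluated at the first $t$ responses, and let $p_t$
be the $t$-th price. One proceeds as follows.
\begin{enumerate}
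\item Compute
$\E_i[W_t\mid y_1,\dots,y_{t-1}]=(1-H_{ih}(p_t))W_{t-1}$.
\item Choose $\kappa>0$ with $H_{ih}(p)\ge\kappa$ at every price in
use.
\item Deduce by induction that $\E_i[W_t]\le(1-\kappa)^t$.
\item Apply Markov's inequality to bound the probability that
$W_t\ge1$.
\item Sum the geometric series over $t$.
\end{enumerate}
Our proof keeps the geometric mean from the first step and replaces
the rest by one comparison of probabilities. It applies even when
$\sum_t\E_i[W_t]$, the series that this method bounds, is divergent
(see Sec.~\ref{sec:examples}).

\section{The Counting Approach}

Consider a fictitious market in which a customer who is offered price
$p$ has three options. The customer buys with probability $g(1|p)$,
refuses with probability $g(0|p)$, and \emph{closes the market for
good} with the remaining probability
$\varepsilon(p)=1-g(0|p)-g(1|p)\ge0$. Run the seller's policy,
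unchanged, in this market. The history $w$ is reached with
probability
\[
G(w)=\prod_{j=1}^{|w|}g\big(y_j\,\big|\,a(y_1\cdots y_{j-1})\big),
\]
and the market closes immediately after $w$ with probability
$\varepsilon(a(w))G(w)$. The market closes at most once, so these
events are disjoint and
\begin{equation}\label{eq:once}
\sum_w \varepsilon(a(w))\,G(w)\le 1 .
\end{equation}
Each proof below chooses $g$ so that $G(w)\ge P_i(w)$ on the
histories to be counted. We take $N=2$ in this section and general
$N$ in Sec.~\ref{sec:general}.

\subsection{The LRT Policy}

After history $w$, the LRT policy selects a model $k\in\{0,1\}$ with
the larger likelihood $P_k(w)$ and posts $p_k^*$. Ties, including the
one at the empty history, are broken arbitrarily. Let $T_k$ be the
number of times that $k$ is selected for the first $T$ customers.
Theorem~1 of~\cite{TZZ} assumes that the two models differ at both
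$p_0^*$ and $p_1^*$, so it is contained in the following.

\begin{theorem}\label{thm:lrt}
Let $i$ be the true model and $h$ the other one, and suppose that
$\rho_i(p_h^*)\ne\rho_h(p_h^*)$. Then for every $T$ the LRT policy
satisfies
\[
\E_i[T_h]\le\frac1{H_{ih}(p_h^*)},
\qquad\text{and hence}\qquad
\Delta_i(T)\le\frac{d_i(p_h^*)}{H_{ih}(p_h^*)} .
\]
\end{theorem}

\begin{IEEEproof}
Take $g=\sqrt{f_if_h}$, so that $\varepsilon=H_{ih}$ and
$G=\sqrt{P_iP_h}$. Let $B$ be the set of histories of length less
than $T$ after which $h$ is selected. For $w\in B$ we have
$a(w)=p_h^*$ and $P_i(w)\le P_h(w)$, whence $P_i(w)\le G(w)$.
By~\eqref{eq:once},
\[
H_{ih}(p_h^*)\,\E_i[T_h]
=\sum_{w\in B}\varepsilon(a(w))P_i(w)
\le\sum_{w\in B}\varepsilon(a(w))G(w)\le1 .
\]
\end{IEEEproof}

\subsection{The XLRT Policy}

The XLRT policy has an exploration price $p_x$ and thresholds
$-\eta_0\le\eta_1$. Its first price is any element of
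$S=\{p_0^*,p_x,p_1^*\}$. After a nonempty history $w$ it computes
\[
L(w)=\frac1{|w|}\log\frac{P_1(w)}{P_0(w)}\in[-\infty,\infty].
\]
It posts $p_1^*$ if $L(w)>\eta_1$, posts $p_0^*$ if $L(w)<-\eta_0$,
and posts $p_x$ in between. At a threshold, or when both likelihoods
vanish, any price in $S$ is allowed. In~\cite{TZZ}, $p_x$ maximizes
the Chernoff distance between the two models, and the thresholds
satisfy
\begin{equation}\label{eq:threshold}
\eta_i<I_i(p):=\sum_y f_i(y|p)\log\frac{f_i(y|p)}{f_{1-i}(y|p)},
\qquad p\in S,\quad i=0,1 .
\end{equation}
The Kullback--Leibler divergence $I_i(p)$ is read with the usual
conventions and may be infinite. We use no property of $p_x$ other
than~\eqref{eq:threshold}. The following is Theorem~2 of~\cite{TZZ}.

\begin{theorem}\label{thm:xlrt}
Under~\eqref{eq:threshold}, the regret of the XLRT policy is bounded
under each of the two models.
\end{theorem}

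\begin{IEEEproof}
Let $i$ be the true model and $h=1-i$. For $0<s<1$ take
$g=f_i^{1-s}(e^{\eta_i}f_h)^s$. At a price $p\in S$,
\[
\varepsilon(p)=1-\sum_y f_i(y|p)
\left(\frac{e^{\eta_i}f_h(y|p)}{f_i(y|p)}\right)^{s},
\]
where the sum is over the responses possible under both models. The
right side is smooth in $s$. If $I_i(p)$ is finite, then at $s=0$ it
has value $0$ and derivative $I_i(p)-\eta_i>0$. If $I_i(p)$ is
infinite, it is already positive at $s=0$. We can therefore fix a
small $s>0$ for which $c=\min_{p\in S}\varepsilon(p)>0$.

Let $B$ be the set of all histories with $a(w)\ne p_i^*$. For
$w\in B$ the definition of the policy gives
$P_i(w)\le e^{\eta_i|w|}P_h(w)$, whence
\[
P_i(w)\le P_i(w)^{1-s}\big(e^{\eta_i|w|}P_h(w)\big)^s=G(w).
\]
By~\eqref{eq:once},
\[
c\sum_{w\in B}P_i(w)\le\sum_{w\in B}\varepsilon(a(w))G(w)\le1 .
\]
Thus $\Delta_i(T)\le\max_{p\in S}d_i(p)/c$ for every $T$.
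\end{IEEEproof}

\section{Extension to $N$ Demand Models}\label{sec:general}

With $N$ models, the ELRT policy selects any
$k\in\{0,\dots,N-1\}$ that maximizes $P_k(w)$ and posts $p_k^*$.
Again $T_k$ counts the selections of $k$. Theorem~3 of~\cite{TZZ}
asserts bounded regret when $\rho_j(p_k^*)\ne\rho_h(p_k^*)$ for all
$k$ and all $j\ne h$. That hypothesis implies the one below for every
$i$.

\begin{theorem}\label{thm:elrt}
Let $i$ be the true model, and suppose that
$\rho_i(p_h^*)\ne\rho_h(p_h^*)$ for every $h$ with $d_i(p_h^*)>0$.
Then for every $T$ the ELRT policy satisfies
\[
\Delta_i(T)\le\sum_{h:\,d_i(p_h^*)>0}
\frac{d_i(p_h^*)}{H_{ih}(p_h^*)}<\infty .
\]
\end{theorem}

\begin{IEEEproof}
The bound on $\E_i[T_h]$ in Theorem~\ref{thm:lrt} used only that
selecting $h$ implies $a(w)=p_h^*$ and $P_i(w)\le P_h(w)$. Both hold
for ELRT. Apply that bound to each term of
$\Delta_i(T)=\sum_h d_i(p_h^*)\E_i[T_h]$ with $d_i(p_h^*)>0$.
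\end{IEEEproof}

The Appendix restates this proof using finite sums only. A fourth
policy, EXLRT, is defined in~\cite{TZZ} without a regret theorem, and
we make no claim about it.

\section{Examples}\label{sec:examples}

We first evaluate the bound on the linear models simulated
in~\cite{TZZ}, namely $\rho_0(p)=1.4-0.9p$ and $\rho_1(p)=0.8-0.3p$
on $[0.5,1.5]$. Here $p_0^*=7/9$ and $p_1^*=4/3$, with
$H_{01}(p_0^*)\approx0.00963$ and $H_{01}(p_1^*)\approx0.0243$. By
Theorem~\ref{thm:lrt}, the expected number of wrong prices under LRT
is less than $42$ when $\rho_0$ is true and less than $104$ when
$\rho_1$ is true. The corresponding constants in~\cite{TZZ}, computed
with these two prices and zero thresholds, are about $340$ and $307$.

The second example separates the two methods of proof. Keep $\rho_1$,
and take $\rho_0(p)=1.6-0.9p$, with prices in $[0.7,1.5]$. At
$p_0^*=8/9$ we have $\rho_0=4/5$ and $\rho_1=8/15$, while at
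$p_1^*=4/3$ both models equal $2/5$. Let a fair coin choose the first
price, and let $A$ be the event that the first customer is offered
$p_0^*$ and refuses. On $A$, the LRT policy posts $p_1^*$ ever after,
and $P_0/P_1$ stays at $3/7$.

If $\rho_1$ is true, $A$ has probability $7/30$, so
$\E_1[W_t]\ge\frac7{30}\sqrt{3/7}$ for all $t$ and the series in
Sec.~\ref{sec:tail} diverges. Theorem~\ref{thm:lrt} nevertheless
gives $\E_1[T_0]<25$. If $\rho_0$ is true, $A$ has probability $1/10$
and the regret is linear in $T$. The hypothesis that remains in
Theorem~\ref{thm:lrt} therefore cannot be dropped.

\section{Conclusion}

The bounded regret of the LRT, XLRT and ELRT policies follows from
one count. Each history that leads to a wrong price is charged to the
event that a fictitious market closes after it, and these events are
disjoint. No rate of convergence has to be established. For LRT and
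ELRT, the count also identifies the information that suffices: each
suboptimal price must give evidence against the model that
recommends it.

\section*{Appendix: Proof of Theorem~\ref{thm:elrt} by Finite Sums}

Fix $h$ with $d_i(p_h^*)>0$ and put $G=\sqrt{P_iP_h}$. Since
$P_k(wy)=P_k(w)f_k(y|a(w))$,
\[
G(w)-G(w0)-G(w1)=H_{ih}(a(w))\,G(w).
\]
This quantity is nonnegative for every $w$, and it is at least
$H_{ih}(p_h^*)P_i(w)$ when $h$ is selected after $w$. Summing over
$|w|<T$ gives
\[
H_{ih}(p_h^*)\,\E_i[T_h]
\le\sum_{|w|<T}\big[G(w)-G(w0)-G(w1)\big]
=1-\sum_{|w|=T}G(w)\le1 .
\]
Multiplying by $d_i(p_h^*)/H_{ih}(p_h^*)$ and summing over these $h$
proves the theorem.

\end{document}
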